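# Unpaired Data Make Association Tests Exact and Minimax Optimal under Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Association tests on health records rely on patients for whom two modalities were both measured. If the result of either measurement affects whether the other is ordered, independent modalities can become dependent among these patients. Gong et al. used unpaired records to strengthen association tests when data are missing completely at random, and left more general mechanisms open. We solve the problem for data missing at random, with no model for the mechanism and no smoothness assumption on it. Unpaired records yield tests that control type I error at every sample size and are consistent against all alternatives. One such test loses no asymptotic power relative to a kernel test calibrated by an oracle. We determine the minimax detection boundary, up to constant factors, for contingency tables and for smooth dependence on manifolds. Finally, for any number of modalities, we characterize the families of missingness patterns under which independence can be tested.

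---

Hospitals do not order measurements blindly. An abnormal scan prompts a blood test, and an abnormal blood test prompts a scan. Patients with both results are then a selected group, in which unrelated measurements can appear associated. This is Berkson's bias [2]. It occurs even when the data are missing at random (MAR) [3], that is, when the chance of each missingness pattern depends only on the values recorded under that pattern.

The Semi-paired Association Test (SAT) of Gong et al. [1] uses patients with one modality to improve the calibration and power of kernel tests. It requires data missing completely at random (MCAR), and its authors name the removal of this assumption as a future direction. The usual remedy is to estimate the mechanism or an imputation model. Without smoothness, however, even the mean of an incomplete variable cannot be estimated uniformly well [11].

For incomplete contingency tables of fixed size, there are asymptotic likelihood and score tests [4, 5] and an extension of Fisher's p-value to the incomplete 2×2 table [6]. Nonparametric independence tests for incomplete data have been developed with asymptotic calibration [7, 8]. Recent work treats nonparametric estimation under nonmonotone MAR [9, 10]. Optimal testing rates are known for complete data [12], are attained by permutation tests [13], and have been extended to tests that receive a predicted distribution [14]. We know of no earlier nonparametric test with finite-sample validity under all MAR mechanisms, and of no minimax theory for that problem.

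This paper supplies both, and then shows which designs admit such a test.

## Results

### Theoretical Framework

There are $S$ independent subjects with $(X,Y)\sim P$ on arbitrary measurable spaces. Given $(X,Y)=(x,y)$, we record $X$ alone with probability $a(x)$, $Y$ alone with probability $b(y)$, and both with probability
$$w(x,y)=1-a(x)-b(y).$$
The unknown functions $a,b$ are measurable, and $a,b,w\ge0$ everywhere. This is the general MAR mechanism, since empty records occur with constant probability and can be dropped. MCAR is the case of constant $a$ and $b$. We call a test *valid* if it has level $\alpha$ for every $S$, every product distribution $P$ and every such mechanism.

Put $\pi=\mathbb Ew$, $\sigma=1-\mathbb Eb$ and $\tau=1-\mathbb Ea$. We expect $n=S\pi$ pairs and $M=S\sigma$ recorded values of $X$. Let $\mu$ be the law of a recorded pair. Let $p$ and $q$ be the laws of a recorded $X$ and a recorded $Y$, pooling paired and unpaired subjects. Our tests rest on the signed measure
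$$D=\mu-\mu_X\otimes q-p\otimes\mu_Y+p\otimes q. \tag{1}$$
Each of its four terms can be sampled from the data.

Theorem 1 shows that $D=0$ under independence, whatever the mechanism. It also shows that selection cannot hide dependence. If every subject has at least $\gamma$ times the average chance of being paired, then
$$\|P-P_X\otimes P_Y\|\le 30\gamma^{-2}\|D\|, \tag{2}$$
where $\|\cdot\|$ is the $L^1$ norm of a signed measure. The constant does not depend on the dimensions, the marginals, or the rarity of pairs.

### The Value of Unpaired Data

Unpaired records are necessary. Section S2 gives a broad class of alternatives against which every valid test based only on pairs has power at most $\alpha$.

They can also improve the rate of detection. Let $X$ and $Y$ take $k\ge l$ values, and suppose that $\gamma\pi\le w\le\Gamma\pi$. Theorem 3 shows that the smallest detectable value of $\|P-P_X\otimes P_Y\|$ has order $\min(1,\varepsilon_*)$, where
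$$\varepsilon_*^4=\frac{k^2l}{n^2M_*},\qquad M_*=\max\Big\{n\wedge k,\ \frac{M\wedge k}{\Gamma}\Big\}. \tag{3}$$

| Setting | Pairs needed to detect distance $\varepsilon$ |
|---|---|
| Complete data [12] | $\sqrt{kl}/\varepsilon^2+k^{2/3}l^{1/3}/\varepsilon^{4/3}$ |
| MAR with $\Gamma=\infty$, any $M\ge n$ | the same |
| MCAR, or MAR with bounded $\Gamma$ | $\sqrt{kl\,(1+k/M)}/\varepsilon^2$ |

Thus $n$ selected pairs, together with the unpaired records that accompany them, are worth a constant multiple of $n$ unselected pairs or more. They can be worth polynomially more when the pairing probabilities are comparable.

Theorem 4 treats $s$-Hölder dependence on spaces of intrinsic dimensions $d_X\ge d_Y$. For bounded $\Gamma$, additional unpaired data improve the rate if and only if $d_X>d_Y+4s$.

### Designs That Admit a Test

Theorem 5 allows any number of continuous modalities and allows single coordinates to be missing. Independence is testable when each modality is recorded entirely or not at all. It is also testable when one modality may be partial but must be complete before any other is recorded. Every other design has an alternative that no valid test detects at any sample size.

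## Discussion

In SAT, unpaired data refine a test that is already asymptotically valid. Under MAR they are what makes testing possible, and (3) describes how much they contribute beyond that.

The results have limits. MAR remains an assumption. The rate bounds require $w\ge\gamma\pi$, although validity does not, and we do not claim optimal dependence on $\gamma$. Theorem 4 covers $s\le1$. The test of Theorem 2 is randomized, and its comparison with the oracle is asymptotic for fixed kernels. We report no experiments.

## Method

### Kernel Independence Test under Selection

The kernel independence test [19] measures the distance between $\mu$ and $\mu_X\otimes\mu_Y$ in a feature space. SAT without dimension reduction keeps this statistic and estimates its null distribution from all records.

Let $X,Y$ be independent fair bits, with $a(x)=(9-2x)/20$ and $b(y)=(9-2y)/20$. Then $\mu(x,y)\propto1+x+y$, which has odds ratio $3/4$. Both tests reject this true null with probability tending to one.

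The measure (1) corrects the error, because
$$D=(\mu-\mu_X\otimes\mu_Y)+(\mu_X-p)\otimes(\mu_Y-q).$$
In feature space, the correction centers each modality at its pooled mean, as the score test for incomplete tables does [5].

### Signed Hybrid Test

**Controlling Type I Error Exactly.** Divide the subjects into four equal folds. Take the pairs $(X_i,Y_i)$ from the first fold, all recorded values $X_i'$ from the second, and all recorded values $Y_i'$ from the third. Let $J$ be the length of the shortest list. For each $i\le J$, choose a hybrid $Z_i$ and a sign $e_i$ uniformly among the four options
$$((X_i,Y_i),+1),\quad((X_i',Y_i'),+1),\quad((X_i,Y_i'),-1),\quad((X_i',Y_i),-1).$$
Compute any statistic of this signed sample, tuned on the fourth fold if desired. Obtain its p-value by replacing the signs with independent fair signs.

**Theorem 1 (Informal).** *This test is valid for every statistic. The laws of the two sign classes differ by $D/2$, and (2) holds.*

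The proof of (2) bounds the inverse of the information operator of missing-data theory [15] in the supremum norm.

**Retaining Asymptotic Power.** Splitting the sample costs a constant factor. We avoid this cost by building the rejection probability as a bounded martingale. The device comes from game-theoretic proofs of the central limit theorem [16]; see also [17].

**Theorem 2 (Informal).** *For any bounded kernels, some test has size exactly $\alpha$ under every MAR null and has the local asymptotic power of the oracle-calibrated kernel test of $D=0$. Under MCAR, this equals the local power of the usual kernel independence test.*

**Attaining the Minimax Rate.** For a $k\times l$ table, form four lists from the fourth fold: its first $k$ recorded $X$'s, its first $k$ paired $X$'s, its first $l$ recorded $Y$'s, and its first $l$ paired $Y$'s. A list may be shorter if the fold runs out. Let $\omega_X(x)$ be one plus the total multiplicity of $x$ in the first two lists, and define $\omega_Y$ from the last two. With $\omega(x,y)=\omega_X(x)\omega_Y(y)$, use the statistic
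$$T=\sum_{i\ne j}e_ie_j\,\mathbf 1\{Z_i=Z_j\}/\omega(Z_i). \tag{4}$$
These weights adapt the flattening method of [12, 13]. The decoy rows in our lower bound adapt the heavy elements of [12].

**Theorem 3 (Informal).** *The test based on (4) attains (3) without knowing $n$, $M$, $\gamma$ or $\Gamma$. No test attains a better rate.*

**Theorem 4 (Informal).** *After binning, the same test is minimax optimal for Hölder dependence with arbitrary marginals.*

**Theorem 5 (Informal).** *The two kinds of design described in Results are the only testable ones.*

The impossibility proof hides one coordinate in the fine structure of another, an idea used by Shah and Peters [18] for conditional independence. Formal statements and proofs are in the Supplementary Information.

---

# Supplementary Information

## S1. Proof of Theorem 1

**Theorem 1 (Formal).** *The signed hybrid test is valid. Moreover, let $\pi>0$.*

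1. *If $P$ is a product, then $D=0$.*
2. *If $w>0$ $P$-almost surely and $D=0$, then $P$ is a product.*
3. *If $w\ge\gamma\pi$ everywhere, with $0<\gamma\le1$, then (2) holds.*

We first prove two lemmas. The first is a version of the known identifiability of MAR models [10, 15]. We state it for $K$ modalities for use in S6.

**Lemma S1.** *Let $(Z_1,\dots,Z_K)\sim P$. Let the nonnegative functions $w_r(z_r)$, $r\subseteq[K]$, sum to one everywhere. For a product probability $\Pi$, let*
$$Q=\sum_r(w_rP_r)\otimes\Pi_{r^c}$$
*be the law obtained by filling in missing entries from $\Pi$. If $P=\Pi$, then $Q=\Pi$. The converse holds if $w_{[K]}>0$ $P$-almost surely.*

*Proof.* The first claim is immediate. If $Q=\Pi$, then $w_{[K]}P\le\Pi$, so $P$ has a density $h$ with respect to $\Pi$. Its marginal densities satisfy $\sum_rw_rh_r=1$ almost everywhere and are positive $P$-almost surely. Hence
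$$\mathbb E_P\sum_r\frac{w_r(h_r-1)^2}{h_r}=\sum_r\mathbb E_P\frac{w_r}{h_r}-1\le\sum_r\int w_r\,d\Pi-1=0.$$
The term $r=[K]$ gives $P(h=1)=1$, so $P=\Pi$. ∎

Next suppose that $w\ge\gamma\pi$, and define
$$\delta=\frac{\gamma}{1+\gamma},\qquad m(x)=\int\frac{q(dy)}{w(x,y)},\qquad \nu_x(dy)=\frac{q(dy)}{m(x)w(x,y)}.$$
Define $m'(y)$ and $\nu'_y(dx)$ symmetrically, using $p$.

**Lemma S2.** *The probabilities $\nu_x$ all dominate one measure of mass $\delta$, and the same is true of the $\nu_y'$. Also $p\ge\delta P_X$.*

*Proof.* Let $b^*=\sup b$. Write $w=u(x)+v(y)$, where $u=1-a-b^*\ge\gamma\pi$ and $v=b^*-b\in[0,b^*]$. The measure $\tau q$ is the $Y$-marginal of $(b^*+u)P$, and $\tau\ge b^*$. Therefore
$$\tau\int v\,dq=\mathbb E[(b^*+u)v]\le b^*\,\mathbb E[v+u]\le\tau\pi .$$
Since $m\le1/u$, we have
$$\frac{d\nu_x}{dq}\ge \frac{u}{u+v}\ge\frac{\gamma\pi}{\gamma\pi+v}.$$
The last expression does not involve $x$. By Jensen's inequality its $q$-integral is at least $\delta$. The argument for $\nu'_y$ is symmetric.

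Finally, $1-b^*\ge\gamma\pi$ gives $\sigma\le1-b^*+\pi\le(1-b^*)/\delta$. Since $\sigma p\ge(1-b^*)P_X$, the last claim follows. ∎

*Proof of Theorem 1.* **Part 1.** Under independence, $p=P_X$, $q=P_Y$, and
$$\pi\mu=((1-a)p)\otimes q-p\otimes(bq).$$
The linear map $\rho\mapsto\rho-\rho_X\otimes q-p\otimes\rho_Y+\rho(1)\,p\otimes q$ sends both terms on the right to zero, and it sends $\mu$ to $D$.

**Validity.** Condition on the fourth fold and on which subjects enter the three lists. The entries are then independent, with laws $\mu$, $p$ and $q$. So the $(Z_i,e_i)$ are i.i.d., the signs are fair, and the two class laws are
$$Q_+=\tfrac12(\mu+p\otimes q),\qquad Q_-=\tfrac12(\mu_X\otimes q+p\otimes\mu_Y).$$
Under the null $Q_+=Q_-$. The signs are then independent of the hybrids, so the p-value is valid. If $J=0$, we do not reject.

**Part 2.** We have $aP_X=\sigma p-\pi\mu_X$, $bP_Y=\tau q-\pi\mu_Y$ and $\sigma+\tau=1+\pi$. Hence
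$$wP+(aP_X)\otimes q+p\otimes(bP_Y)=p\otimes q+\pi D. \tag{5}$$
Apply Lemma S1 with $\Pi=p\otimes q$.

**Part 3.** For bounded $g$, put $g_X(x)=\int g(x,y)q(dy)$ and $g_Y(y)=\int g(x,y)p(dx)$, and define
$$\mathcal Tg=wg+ag_X+bg_Y.$$
Fubini's theorem and (5) give
$$\int\mathcal Tg\,d(p\otimes q)=\int g\,d(p\otimes q),\qquad \int\mathcal Tg\,d(P-p\otimes q)=\pi\int g\,dD. \tag{6}$$
Fix a measurable set $E$ and let $f=\mathbf 1_E-(p\otimes q)(E)$. We will solve $\mathcal Tg=f$ with $\pi|g|\le5\gamma^{-2}$.

Let $\kappa=am/(1+am)$ and $\kappa'=bm'/(1+bm')$. Both lie in $[0,1/(1+\gamma\pi)]$. By the contraction principle in the supremum norm, there are bounded measurable $F,G$ satisfying
$$F=\kappa U,\qquad U(x)=\int\big(f(x,y)-G(y)\big)\,\nu_x(dy),$$
$$G=\kappa'V,\qquad V(y)=\int\big(f(x,y)-F(x)\big)\,\nu'_y(dx).$$
Set $g=(f-F-G)/w$. Then
$$g_X=m(U-F)=\frac{mU}{1+am},$$
so $ag_X=F$. Likewise $bg_Y=G$, and therefore $\mathcal Tg=f$.

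The contraction factor approaches one when pairs are rare, so we bound $F$ and $G$ through their oscillations instead. The first identity in (6) gives $\int g_X\,dp=0$. Since $g_X$ and $U$ have the same sign, $\inf U\le0\le\sup U$. It follows that $F=\kappa U$ takes its values in $[\inf U,\sup U]$. Thus both $\operatorname{osc}F$ and $\sup|F|$ are at most $\operatorname{osc}U$. The same holds for $G$ and $V$.

Lemma S2 and $\operatorname{osc}f\le1$ now give
$$\operatorname{osc}U\le1+(1-\delta)\operatorname{osc}V,\qquad \operatorname{osc}V\le1+(1-\delta)\operatorname{osc}U.$$
Hence $|F|,|G|\le1/\delta$, and $\pi|g|\le(1+2/\delta)/\gamma\le5\gamma^{-2}$.

The second identity in (6), maximized over $E$, yields $\|P-p\otimes q\|\le10\gamma^{-2}\|D\|$. Taking marginals does not increase the norm, so $\|P-P_X\otimes P_Y\|\le3\|P-p\otimes q\|$. ∎

## S2. Necessity of Unpaired Data

Let $Y$ be binary, and let $P$ be any law with $P(Y=1\mid X)\in[1/3,2/3]$. Put $c(x)=2P(Y=1\mid x)-1/2\in[1/6,5/6]$. With $q_1=\mathrm{Bern}(3/4)$ and $q_0=\mathrm{Bern}(1/4)$,
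$$P=(cP_X)\otimes q_1+((1-c)P_X)\otimes q_0 .$$
Let $p_0$ be the probability proportional to $(1-c)P_X$. The density of $P$ with respect to $p_0\otimes q_1$ has the form $u(x)+v(y)$, with $0\le u\le5$ and $0\le v\le3$.

For $\pi\le1/10$, apply the mechanism $a=\frac12-\pi u$, $b=\frac12-\pi v$ to the null law $p_0\otimes q_1$. Pairs then occur with probability $\pi$ and have law $P$, exactly as they do under $P$ with MCAR. A valid test that sees only the pairs therefore has power at most $\alpha$ against that alternative.

## S3. Proof of Theorem 2

Let $\Phi(x,y)$ be a measurable feature map into a separable Hilbert space, with $|\Phi|\le1$. Given three distinct subjects such that the first is paired, the second has $X$ and the third has $Y$, put
$$G=\Phi(X_1,Y_1)-\Phi(X_1,Y_3)-\Phi(X_2,Y_1)+\Phi(X_2,Y_3).$$
For other triples, put $G=0$. Then $\theta=\mathbb EG=\pi\sigma\tau\int\Phi\,dD$.

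Let $U_S$ be the average of $G$ over ordered triples. Hoeffding's decomposition gives
$$\sqrt S(U_S-\theta)=S^{-1/2}\sum_i\psi_i+R_S,\qquad \mathbb E|R_S|^2=O(1/S), \tag{7}$$
where the $\psi_i$ are i.i.d., bounded and centered, with covariance operator $V$. The *oracle test* knows $V$. It rejects when $S|U_S|^2$ exceeds the $(1-\alpha)$-quantile $c_V$ of $|\mathcal N(0,V)|^2$.

**Theorem 2 (Formal).** *For $\alpha\in(0,1)$, there are randomized tests $\varphi_S$, depending only on $\alpha$ and $\Phi$, with the following properties.*

1. *$\mathbb E\varphi_S=\alpha$ for every $S$ and every MAR null.*
2. *If $\theta\ne0$, then $\mathbb E\varphi_S\to1$.*
3. *At any null with $V\ne0$, and under any sequence contiguous to it, the difference between $\varphi_S$ and that null's oracle test tends to zero in probability.*
4. *If that null is MCAR and $\Phi=\Phi_X\otimes\Phi_Y$, the same holds for the kernel independence test on the pairs, calibrated by its true limiting null law.*

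Gaussian kernels on Euclidean spaces distinguish all probability laws [20], including $Q_+$ and $Q_-$. For these kernels, part 2 and Theorem 1 give consistency against every dependent $P$ with $w>0$.

*Proof.* **Construction.** Let $m=\lceil\log S\rceil$ and $\eta=1/m$. For $S$ below a threshold depending only on $\alpha$, set $\varphi_S=\alpha$. Otherwise form $J_0=\lfloor\sqrt S\rfloor$ pilot blocks and $J=\lfloor S/m\rfloor-J_0$ main blocks, each of $m$ subjects.

On each block compute $\xi=\sqrt m\,U_m$, so that $|\xi|\le4\sqrt m$. Let $\hat V$ be the pilot average of $\xi\otimes\xi$, and put $V_m=\mathbb E\,\xi\otimes\xi$. For the main blocks, put $W_j=J^{-1/2}\sum_{i\le j}\xi_i$.

Fix a smooth nondecreasing $f_0$ equal to 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Given the pilot, let $\hat Z\sim\mathcal N(0,\hat V)$ and define
$$F(z)=\eta+(1-2\eta)f_0\big((|z|^2-c)/\eta\big),$$
where $c$ is the largest number with $\mathbb E_{\hat Z}F(\hat Z)=\alpha$. Markov's inequality gives $c\le32m/\alpha$.

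The derivatives of $F$ vanish when $|z|^2>c+\eta$. Its first three derivatives are therefore bounded by $m^C$ for a constant $C$. Its Hessian has the form $hI+H'$, with $|h|$ and $\|H'\|_{HS}$ at most $m^C$. These properties pass to
$$u_j(z)=\mathbb E_{\hat Z}F\big(z+\sqrt{1-j/J}\,\hat Z\big)\in[\eta,1-\eta].$$
Define
$$A_j=\alpha+J^{-1/2}\sum_{i\le j}\langle\nabla u_i(W_{i-1}),\xi_i\rangle .$$
Stop this process when it first leaves $[\eta/2,1-\eta/2]$, or at time $J$. Let $\varphi_S$ be the stopped value.

**Part 1.** For large $S$, every step is smaller than $\eta/2$, so $\varphi_S\in[0,1]$. Under any null, $\mathbb E\xi=0$ and $A$ is a martingale. Optional stopping gives $\mathbb E\varphi_S=\alpha$.

**An approximation under every law.** We have $u_{j-1}(z)=\mathbb E_{\hat Z}u_j(z+\hat Z/\sqrt J)$. With $H_j=\nabla^2u_j(W_{j-1})$, Taylor's theorem gives, after enlarging $C$,
$$u_j(W_j)-u_{j-1}(W_{j-1})=A_j-A_{j-1}+\frac{\operatorname{tr}[H_j(\xi_j\otimes\xi_j-\hat V)]}{2J}+O(m^CJ^{-3/2}).$$
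The terms $\operatorname{tr}[H_j(\xi_j\otimes\xi_j-V_m)]$ are martingale differences bounded by a power of $m$. By Doob's inequality, their maximal total contribution is $O_P(m^CJ^{-1/2})$. Also, uniformly in $j$,
$$|\operatorname{tr}[H_j(V_m-\hat V)]|\le m^C\big(|\operatorname{tr}(V_m-\hat V)|+\|V_m-\hat V\|_{HS}\big)=O_P(m^{C+1}J_0^{-1/2}).$$
Since $u_0(0)=\alpha$, we obtain $\max_j|A_j-u_j(W_j)|=o_P(\eta)$. Early stopping therefore has vanishing probability, and
$$\varphi_S=F(W_J)+o_P(1).$$

**Part 2.** If $\theta\ne0$, then $|W_J|^2/S\to|\theta|^2$ in probability, while $c=O(m)$. Hence $F(W_J)\to1$.

**Part 3.** Apply (7) to the whole sample and to each block. The block remainders are independent and centered, and the main blocks contain all but $o(S)$ subjects. Hence $W_J-\sqrt SU_S\to0$ in probability, and both converge in law to $\mathcal N(0,V)$.

We also have $\operatorname{tr}\hat V\to\operatorname{tr}V$ and $\|\hat V-V\|_{HS}\to0$ in probability. Write $|\hat Z|^2$ and $|\mathcal N(0,V)|^2$ as eigenvalue-weighted sums of the same independent $\chi_1^2$ variables. Their difference has mean $\operatorname{tr}(\hat V-V)$. By the Hoffman–Wielandt inequality, its variance is at most $2\|\hat V-V\|_{HS}^2$.

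The limiting distribution function is continuous and strictly increasing on $[0,\infty)$. Hence $c\to c_V$, which proves the claim under the null. Contiguity preserves convergence in probability.

**Part 4.** Here $\mu=p\otimes q$, so the projections of $G$ onto its second and third arguments vanish. Thus $\psi_i=\sigma\tau\mathbf 1\{i\text{ paired}\}\bar\Phi(X_i,Y_i)$, where $\bar\Phi$ is the tensor product of the centered features. Consequently,
$$S|U_S|^2=\sigma^2\tau^2\pi\,\Big|n^{-1/2}\sum_{i\text{ paired}}\bar\Phi(X_i,Y_i)\Big|^2+o_P(1).$$
Up to $o_P(1)$, the squared norm on the right is $n$ times the squared Hilbert–Schmidt norm of the empirical cross-covariance. That is the statistic of [19]. ∎

## S4. Proof of Theorem 3

Fix $\alpha\in(0,1/4]$ and $\gamma\in(0,1/2]$. Constants in this section depend only on these two numbers. Let $k\ge l\ge2$, $1\le n\le M\le S$ and $\Gamma\in[1,\infty]$. Consider distributions and mechanisms satisfying
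$$S\pi\ge n,\qquad S\sigma\ge M,\qquad\gamma\pi\le w\le\Gamma\pi. \tag{8}$$
Let $\mathcal A(\varepsilon)$ consist of those on $[k]\times[l]$ with $\|P-P_X\otimes P_Y\|\ge\varepsilon$.

**Theorem 3 (Formal).** *There are constants $C,c>0$ such that, with $\varepsilon_*$ as in (3):*

1. *If $\varepsilon\ge C\varepsilon_*$, the valid test based on (4) has power at least $1-\alpha$ throughout $\mathcal A(\varepsilon)$.*
2. *If $\varepsilon\le c\min(1,\varepsilon_*)$, any test with level $\alpha$ on the nulls satisfying (8) has power at most $2\alpha$ somewhere in $\mathcal A(\varepsilon)$.*

Part 1 follows from (2) and the next lemma.

**Lemma S3.** *Assume (8) on arbitrary spaces. Map $X$ into $[k]$ and $Y$ into $[l]$ by fixed functions, and let $\bar D$ be the image of $D$. If $\|\bar D\|\ge C\varepsilon_*$, the test based on (4) has power at least $1-\alpha$.*

*Proof.* All measures below are images under these maps. Put $\varepsilon=\|\bar D\|\le4$. Since $\varepsilon_*^2\ge\sqrt{kl}/n$, we have $n\ge C^2l/16$.

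By Chebyshev's inequality, with probability $1-O(1/n)$ we have $J\ge n/10$, and the four weighting lists have lengths at least
$$(M\wedge k)/10,\qquad (n\wedge k)/10,\qquad l/10,\qquad l/10 .$$
Given its length, each list is an i.i.d. sample.

We use the bound $\mathbb E[1/(1+\mathrm{Bin}(j,t))]\le1/(jt)$. We also have $\mu_X\le\Gamma P_X\le\Gamma p/\delta$ by Lemma S2, so $\sum\mu_X^2/\omega_X$ can be bounded through either of the first two lists. Markov's inequality shows that, with probability at least $1-\alpha/2$, we have $J\ge n/10$ and
$$\sum_x\frac{p^2+\mu_X^2}{\omega_X}\lesssim\frac1{M_*},\qquad \sum_y\frac{q^2+\mu_Y^2}{\omega_Y}\lesssim\frac1l .$$
Condition on such weights and on $J$. Then $\sum Q_-^2/\omega\lesssim1/(M_*l)$.

Put $\Delta=\bar D/4$. The law of $Z_i$ is $Q=Q_-+\Delta$. Define
$$A=\sum\Delta^2/\omega,\qquad B=\sum Q^2/\omega^2 .$$
Since $\sum\omega\le9kl$, Cauchy–Schwarz gives $A\gtrsim\varepsilon^2/(kl)$. Since $\omega\ge1$, the triangle inequality gives $\sqrt B\lesssim(M_*l)^{-1/2}+\sqrt A$. Therefore
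$$\rho:=\frac{\sqrt B}{JA}\lesssim\frac{k\sqrt l}{n\varepsilon^2\sqrt{M_*}}+\frac{\sqrt{kl}}{n\varepsilon}\lesssim\frac{\varepsilon_*^2}{\varepsilon^2}.$$

We have $\mathbb ET=J(J-1)A$. The U-statistic variance formula and $\max Q/\omega\le\sqrt B$ give
$$\operatorname{Var}T\le4J^3\sum Q\Delta^2/\omega^2+2J^2B\lesssim(\rho+\rho^2)(\mathbb ET)^2.$$
When the signs are redrawn, the statistic has mean zero and variance
$$V_0=2\sum_{i\ne j}\mathbf 1\{Z_i=Z_j\}/\omega(Z_i)^2 .$$
Its p-value is thus at most $V_0/T^2$ whenever $T>0$. Finally, $\mathbb EV_0\lesssim\rho^2(\mathbb ET)^2$. For large $C$, Chebyshev's and Markov's inequalities give rejection with conditional probability at least $1-\alpha/2$. ∎

*Proof of part 2.* Let $k'=\lfloor k/2\rfloor$, $l'=\lfloor l/2\rfloor$ and $\beta=3\varepsilon\le1$. Write $x=(i,\xi)$ and $y=(j,\zeta)$, with $i\le k'$, $j\le l'$ and $\xi,\zeta=\pm1$. We refer to $i$ as a row. For row probabilities $p_i$ and $\theta_{ij}\in\{0,\pm1\}$, set
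$$P(x,y)=\frac{p_i(1+\beta\theta_{ij}\xi\zeta)}{4l'},\qquad b=1-\frac MS,\qquad a(x)=\frac MS-w_i. \tag{9}$$
Then $P_X(x)=p_i/2$, $P_Y$ is uniform, $w=w_i$ and $S\sigma=M$. The null corresponds to $\theta=0$.

**Case $n>k'$.** Here $M_*\asymp k$. Take $p_i=1/k'$, $w_i=n/S$ and independent fair signs $\theta_{ij}$. With $\theta'$ an independent copy, the divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{n\beta^2\langle\theta,\theta'\rangle}{Sk'l'}\Big)^S\le\exp\Big(\frac{n^2\beta^4}{2k'l'}\Big).$$
The exponent is $O(c^4)$, which proves the claim.

**Case $n\le k'$: the priors.** Put
$$m=M\wedge k',\qquad g=\max\{1,\min(\Gamma,m/(2n))\}.$$
Then $g\le\Gamma$, $gn\le m$ and $m/g\le2M_*$. Independently make each row a *decoy* with probability $\rho=c_0m/(gk')$, where $c_0$ is small. Otherwise it is a *signal* row.

- A signal row has $\tilde p_i=1/k'$ and $w_i=n/S$. Under the alternative, its $\theta_{ij}$ are independent fair signs.
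- A decoy has $\tilde p_i=1/m$ and $w_i=gn/S$. Its $\theta_{ij}$ are always zero.

Let $Z=\sum_i\tilde p_i\ge1$ and $p_i=\tilde p_i/Z$.

With probability at least $1-2c_0$, there are at most $m/(2g)$ decoys. On this event, $Z\le3/2$, the signal rows have total probability at least $1/3$, and $n\le S\pi\le3n/2$. So (8) holds under both hypotheses, and the alternative lies in $\mathcal A(\varepsilon)$.

**Poissonization.** The number of records containing $X$ is $\mathrm{Bin}(S,M/S)$. The other records are uniform and independent of the parameters. For a large constant $C_0$, the data can therefore be simulated from $\mathrm{Poi}(C_0MZ)$ records containing $X$, except with probability at most $6/C_0$.

In this Poisson experiment, the data in different rows are independent under each prior. Given its type, a row has independent Poisson numbers $u$ of unpaired records and $v$ of pairs. Their means $(\lambda,\nu)$ are
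$$\lambda_s=\frac{C_0(M-n)}{k'},\quad\nu_s=\frac{C_0n}{k'},\qquad \lambda_d=\frac{C_0(M-gn)}{m},\quad\nu_d=\frac{C_0gn}{m}.$$
We have $\nu_s\le\nu_d\le C_0$. We also have
$$(\lambda_s-\lambda_d)^2\le2C_0\lambda_d. \tag{10}$$
Indeed, if $g>1$, then $\lambda_d\ge C_0/2$ and $|\lambda_s-\lambda_d|\le C_0$. If $g=1$, then either $\lambda_s=\lambda_d$ or $0\le\lambda_s\le\lambda_d\le C_0$.

**Divergence of one row.** Given $(u,v)$, the remaining coordinates of the records are uniform under the null and in a decoy. In an alternative signal row, their $\chi^2$ divergence from uniform is
$$\chi_v^2=\mathbb E\big(1+\beta^2\langle\theta_i,\theta_i'\rangle/l'\big)^v-1 .$$
This is zero for $v\le1$. By the binomial expansion, it is at most $2^v\beta^4/l'$ for $v\ge2$.

Let $f_s,f_d$ be the two probability mass functions of $(u,v)$. The null probability of $(u,v)$ is at least $\rho f_d$. By (10), the sum over $u$ below contributes a factor of at most $e^{2C_0}$. Hence
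$$\chi^2_{\rm row}\le\sum_{u,v}\frac{f_s^2}{\rho f_d}\chi_v^2\le\frac{\beta^4e^{3C_0}}{\rho l'}\sum_{v\ge2}\frac{(2\nu_s^2/\nu_d)^v}{v!}\lesssim\frac{\beta^4\nu_s^4}{\rho l'\nu_d^2}.$$
Substituting the parameters gives
$$k'\chi^2_{\rm row}\lesssim\frac{\beta^4n^2m}{gk'^2l'}\lesssim\Big(\frac{\varepsilon}{\varepsilon_*}\Big)^4.$$
The divergence between the full mixtures is at most $\exp(k'\chi^2_{\rm row})-1$.

Choose $c_0$ and $1/C_0$ small in terms of $\alpha$, and then choose $c$ small. The average power over the alternatives with at most $m/(2g)$ decoys is then at most $2\alpha$. ∎

## S5. Proof of Theorem 4

Let the two sample spaces be known compact metric spaces. Suppose that their covering numbers at radius $h\le1$ have orders $h^{-d_X}$ and $h^{-d_Y}$, where $d_X\ge d_Y>0$. Fix $s\in(0,1]$ and $\Gamma\in[1,\infty]$, with $\alpha$ and $\gamma$ as in S4.

Define $\mathcal A(\varepsilon)$ as before, requiring also that $r=dP/d(P_X\otimes P_Y)$ exists and satisfies
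$$|r(x,y)-r(x',y')|\le\big(\operatorname{dist}(x,x')+\operatorname{dist}(y,y')\big)^s .$$
The marginals and the mechanism need no smoothness.

**Theorem 4 (Formal).** *Put $M'=M$ if $\Gamma<\infty$, and $M'=n$ otherwise. Define*
$$\varepsilon_\circ=n^{-2s/(4s+d_X+d_Y)}+(n^2M')^{-s/(4s+2d_X+d_Y)} .$$
*Some valid test has power at least $1-\alpha$ throughout $\mathcal A(C\varepsilon_\circ)$. Every valid test has power at most $2\alpha$ somewhere in $\mathcal A(c\varepsilon_\circ)$. The constants depend only on $\alpha,\gamma,\Gamma,s$ and the spaces.*

At $M'=n$, the second term has larger order than the first exactly when $d_X>d_Y+4s$.

*Proof.* For $k\asymp\varepsilon^{-d_X/s}$ and $l\asymp\varepsilon^{-d_Y/s}$, we have $M_*\asymp M'\wedge k$. Hence
$$(\varepsilon_*/\varepsilon)^4\asymp n^{-2}\varepsilon^{-4-(d_X+d_Y)/s}+(n^2M')^{-1}\varepsilon^{-4-(2d_X+d_Y)/s}. \tag{11}$$
This is small at $\varepsilon=C\varepsilon_\circ$ and large at $\varepsilon=c\varepsilon_\circ$.

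**Upper bound.** Let $\varepsilon=C\varepsilon_\circ$, which we may assume is at most 2, and put $\eta=\gamma^2\varepsilon/500$. Partition both spaces into cells of diameter at most $\eta^{1/s}/2$. Add empty cells if necessary so that $k\ge l\ge2$.

Binning need not preserve MAR, so we compare $P$ with a law for which it does. Let $\bar r$ be the average of $r$ on each product cell under $P_X\otimes P_Y$, and put $P^\flat=\bar r\,(P_X\otimes P_Y)$. Then $|r-\bar r|\le\eta$.

The law $P^\flat$ has the same marginals as $P$. Under the same mechanism it therefore has the same $\pi,\sigma,\tau$. Because $w$ is additive, $\int w\,d(P_X\otimes P_Y)=\pi$, and so $\|\mu-\mu^\flat\|\le\eta$. Likewise $\|p-p^\flat\|\le\eta$ and $\|q-q^\flat\|\le\eta$. Hence $\|D-D^\flat\|\le7\eta$.

Under $P^\flat$, conditionally on a product cell $A\times B$, the law of $(X,Y)$ is $P_X(\cdot\mid A)\otimes P_Y(\cdot\mid B)$. The binned data are therefore MAR, with $a$ and $b$ replaced by their cell averages. The bound $w\ge\gamma\pi$ is preserved. The binned table is at distance $\|P^\flat-P_X\otimes P_Y\|\ge\varepsilon-\eta$ from the product of its marginals.

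Applying (2) to that table shows that the binned contrast of $P$ satisfies
$$\|\bar D\|\ge\gamma^2(\varepsilon-\eta)/30-7\eta\ge\gamma^2\varepsilon/60 .$$
Lemma S3 and (11) complete the upper bound.

**Lower bound.** Let $\varepsilon=c\varepsilon_\circ$. Choose $(6\varepsilon)^{1/s}$-separated sets in the two spaces, with sizes $k\ge l\ge2$ of the orders above. Place the distributions (9) on these sets.

Their density ratios satisfy $|r-1|\le3\varepsilon$, so they obey the Hölder condition on the support. McShane's extension theorem extends them to the whole space with the same constant. The proof of Theorem 3, part 2, now applies by (11). ∎

## S6. Proof of Theorem 5

Partition the coordinates of $Z\in[0,1]^d$ into nonempty modalities $B_1,\dots,B_K$, with $K\ge2$. The null is their mutual independence.

A *design* is a family $\mathcal R$ of subsets of $[d]$ that contains $[d]$. A MAR mechanism records $Z_r$, for $r\in\mathcal R$, with probability $w_r(Z_r)$. These probabilities sum to one everywhere. Call the design *testable* if some valid sequence of tests is consistent against every dependent $P$, under every mechanism with $w_{[d]}>0$ everywhere.

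**Theorem 5 (Formal).** *For any $\alpha\in(0,1)$, a design is testable if and only if one of the following holds.*

- *(A) Every pattern is a union of modalities.*
- *(B) For some $j$, every pattern is either a proper subset of $B_j$ or a union of modalities that includes $B_j$.*

*Otherwise there is a fixed alternative, with a bounded density and $w_{[d]}\ge1/4$, against which every valid test has power at most $\alpha$ for every $S$. This holds even if validity is required only for nulls with density at most 2 and $w_{[d]}\ge1/4$.*

*Proof.* **Sufficiency of (A).** Let $p_j$ be the law of modality $j$ given that it is recorded. Put $\Pi=\bigotimes_jp_j$, and let $Q$ be the filled-in law of Lemma S1.

The probability that modality $j$ is missing is a function of the other modalities. So under the null $\Pi=P$, and hence $Q=\Pi$. Under an alternative with $w_{[d]}>0$, Lemma S1 gives $Q\ne\Pi$.

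Split the subjects into $2K+1$ equal folds. One fold supplies records to be filled in, $K$ folds supply donors for the $K$ modalities, and $K$ more supply the components of draws from $\Pi$. Truncate all lists to the shortest length and use each donor once. Conditionally on that length, we obtain independent i.i.d. samples from $Q$ and $\Pi$. If the length is zero, do not reject. Under every alternative, it tends to infinity in probability.

The Gaussian-kernel two-sample test with the concentration threshold of [20] has level $\alpha$ at every sample size and is consistent for any two distinct laws. Applying it proves testability.

**Sufficiency of (B).** Discard the records whose pattern is a proper subset of $B_j$. The probability of retention is a function $t(z_{B_j})\ge w_{[d]}$. The retained subjects have law proportional to $tP$ and mechanism $w_r/t$. This mechanism is MAR and of type (A).

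Reweighting by $t$ preserves independence. When $t>0$, it also preserves dependence. The previous test therefore applies.

**Necessity.** Say that a pattern *splits* a modality if it contains some but not all of its coordinates. Suppose that (A) and (B) both fail. Write $e_c=\operatorname{sign}(z_c-1/2)$, with $\operatorname{sign}0=1$. In each of two cases, we construct a reference model with uniform $Z$ whose observed law equals that of a MAR alternative.

*Case 1: some pattern $r$ splits a modality and meets another.* Choose coordinates $i\in r$ and $i'\notin r$ in the split modality, and $t\in r$ outside it.

In the reference model, record everything with probability $\frac12+\frac14e_{i'}e_t$, and otherwise record $r$. The same observed law arises from the dependent density $1+\frac12e_{i'}e_t$ with $w_r=w_{[d]}=\frac12$.

*Case 2: every splitting pattern lies within one modality.* Take a splitting pattern $r\subsetneq B_1$, after relabeling, with $i\in r$ and $i'\in B_1\setminus r$.

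Since (B) fails, some pattern $r'$ is neither a proper subset of $B_1$ nor a union including $B_1$. It is nonempty. It is also disjoint from $B_1$, since otherwise Case 1 would apply. Choose $t\in r'$.

In the reference model, record $r$ with probability $\frac14-\frac18e_{i'}$, record $r'$ with probability $\frac14-\frac18e_t$, and otherwise record everything. The same observed law arises from the dependent density $1+e_{i'}/(4+e_t)$ with
$$w_r=\tfrac14,\qquad w_{r'}=\tfrac14-\tfrac18e_t,\qquad w_{[d]}=\tfrac12+\tfrac18e_t .$$
To check this, note that both incomplete patterns omit $i'$, and that complete records have density $\frac12+\frac18(e_{i'}+e_t)$ in both models.

*Approximation by MAR nulls.* In either case, the reference mechanism fails to be MAR only because the probability of $r$ uses the unrecorded sign $e_{i'}$.

Divide $[0,1]$ into $L$ equal intervals. Independently in each interval, color a randomly chosen half $+1$ and the other half $-1$. Call the coloring $\chi$, and let $P^\chi$ have density $1+\chi(z_i)e_{i'}$. This law belongs to the null, because $i$ and $i'$ lie in the same modality.

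Under $P^\chi$, we have $e_{i'}=\chi(Z_i)$ almost surely. Replacing $e_{i'}$ by $\chi(z_i)$ in the reference mechanism therefore leaves the observed law under $P^\chi$ unchanged. Since $i\in r$, the new mechanism is MAR, and it has $w_{[d]}\ge1/4$.

Averaged over $\chi$, the joint density of $S$ draws equals one whenever their $i$-th coordinates lie in distinct intervals. The mixture is thus within total variation distance $S^2/L$ of $S$ uniform draws. Applying the reference mechanism cannot increase this distance.

Every valid test consequently has power at most $\alpha+S^2/L$ against the alternative above. Letting $L\to\infty$ completes the proof. ∎
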